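# Approximate biased adaptive play can need triply exponential time to coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study how long approximate biased adaptive play (ABAP) takes to coordinate. ABAP, due to Melo and Ribeiro (Auton Agent Multi-Agent Syst 21:321–367, 2010), lets each agent respond to $K$ plays sampled from those at the $m$ nearest past states. We consider two agents with two actions, the same known coordination game at every state, independent states and the Euclidean distance. We assume that the dimension $p$ is large and that $4K\le m\le 2^{cp}$, where $c>0$ is an absolute constant. We first construct a compact state-space in $\mathbb R^p$, sampled uniformly, and a horizon $T\ge 2^{2^{2^{cp}}}$ such that the agents miscoordinate in at least a third of the first $T$ rounds. This happens with probability bounded below in terms of $m$ alone. We then construct an absolutely continuous state distribution for which the expected number of miscoordinations is at least $T^{1-\delta}$ for all large $T$, where $\delta=2^{-2^{cp}}$. Both examples satisfy the hypotheses of the convergence theorem for ABAP. Finally, we give a compact subset of Hilbert space and a distribution on it for which the probability of miscoordination does not tend to zero.

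**Keywords** Multiagent MDPs · Infinite state-spaces · Approximate biased adaptive play · Nearest-neighbor coloring · Lower bounds

## 1 Introduction

Agents with a common reward must still agree on one of several optimal joint actions. Adaptive play [15] and its biased version [14] produce such an agreement by letting each agent respond to a sample of recent plays. When the state-space is infinite, the current state may never have occurred before, and the sample must come from similar states.

Melo and Ribeiro [11] implemented this idea in *approximate biased adaptive play* (ABAP), which samples from the $m$ nearest past states. Their Theorem 5 asserts coordination at almost every state of a compact subset of $\mathbb R^p$, under recurrence, continuity and absolute continuity assumptions. They give a rate for the learning component of their algorithm, but none for coordination. They also suggest that the distance may be replaced by any similarity criterion that induces a complete and separable topology [11, Sect. 7.4].

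The closest related results concern *nearest-neighbor coloring*, in which random points arrive one at a time and copy the color of the nearest earlier point. For uniform points in the plane, Preater [12] and Aldous [1] showed that limiting colored regions emerge. Basdevant, Blanc, Curien and Singh [6] proved that, in $[0,1]^p$, the frontier between two colors has dimension strictly between $p-1$ and $p$. Basdevant and Singh [7] found a different behavior on regular trees, where the color of the root travels to the vicinity of the leaves. We know of no lower bound on the settling time of ABAP, or of Euclidean nearest-neighbor coloring, that grows faster than exponentially with the dimension.

In other related work, Steiner and Stewart [13] showed that actions can spread by contagion across similar games. Dasgupta and So [8] analyzed the online nearest-neighbor rule when labels are supplied from outside. For fictitious play, Anagnostides et al. [3] obtained a lower bound that is doubly exponential in the number of players, by designing the payoffs.

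In this paper the payoffs are trivial, and we design only the distribution of the states. If the two conventions met along a smooth surface, one would expect about $T^{1-1/p}$ miscoordinations in $T$ rounds, and hence a time to coordinate that is exponential in $p$. We show that the worst case is at least *triply* exponential.

Our construction delivers both conventions, side by side, to a very large number of places. We divide this task in two:

- *Placement*: arranging small cells in $\mathbb R^p$ so that each has prescribed nearest neighbors (Sect. 3);
- *Transmission*: passing a convention along a long sequence of cells, although they are visited in random order (Sect. 4).

In Sect. 5 we combine the two, for the Euclidean norm, large $p$ and $4K\le m\le 2^{cp}$, where $K$ is the sample size. Theorem 3 gives the triply exponential bound for uniformly sampled states, with a probability bounded below in terms of $m$ alone. Theorem 4 shows that, for one absolutely continuous distribution, any polynomial rate of coordination has an exponent that is doubly exponentially small in $p$. In Sect. 6 we show that coordination can fail altogether on a compact subset of Hilbert space. Section 7 discusses the scope of these results.

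Probabilistic tools are gathered in Appendix A, and the theorems are proved in Appendix B.

## 2 Background

### 2.1 The multiagent MDP

There are two agents, each with action set $\{-1,+1\}$. Both receive reward 1 if their actions agree and 0 otherwise. The state-space $\mathcal X$ is compact, and the states $X(1),X(2),\dots$ are independent with law $\mu$, whatever the actions. With discount factor $\gamma$, the optimal $Q$-function is

$$Q^*(x,a)=\mathbb I\{a_1=a_2\}+\frac{\gamma}{1-\gamma},$$

and both agents know it. A round is *miscoordinated* if the two actions differ. We write $R(T)$ for the number of miscoordinated rounds among the first $T$.

The state process is $\mu$-irreducible, Harris recurrent and geometrically ergodic, and $Q^*$ is continuous. The assumptions of [11, Theorem 5] on the environment therefore hold whenever $\mathcal X\subset\mathbb R^p$ and $\mu$ is absolutely continuous.

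### 2.2 Approximate biased adaptive play

Fix integers $K\ge1$ and $m\ge 4K$. This is the condition on the parameters in [11, Theorem 6] for two agents. In our game, ABAP takes the following form.

1. In the first $m$ rounds, all actions are independent and uniform.
2. In each later round, the agents select the $m$ past rounds whose states are nearest to the current state. Ties favor the more recent round.
3. Each agent independently samples $K$ of these rounds without replacement. It plays the action that the other agent used most often in the sample, and breaks a tie with a fair coin.

The bias clause of [11, 14] applies only when the other agent's sampled actions are unanimous, and it then prescribes the same action as step 3. All distances are Euclidean.

### 2.3 Cells, seeds and the opening

Our measures $\mu$ are carried by disjoint sets called *cells*. A cell is *isolated* if each of its points is strictly closer to all points of that cell than to any point of another cell. A round *consults* a cell if one of the $m$ rounds selected in step 2 took place there. After an isolated cell has received $m$ visits, further rounds in it consult no other cell.

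If the first $m$ plays all follow the same convention, no miscoordination ever occurs. We therefore single out a beginning in which both conventions appear. Each example has two isolated cells $s_+$ and $s_-$, the *seeds*, of mass $1/100$ each.

**Definition 1** (*Opening*) The *opening* $\Omega$ is the event that, for each $t\le 2m$, the state $X(t)$ lies in the seed of sign $(-1)^t$ and both agents play $(-1)^t$.

Suppose that this has happened before a round $t\in(m,2m]$, and that $X(t)$ lies in the required seed. At least $\lfloor m/2\rfloor\ge K$ of the selected rounds lie in that seed. Each agent samples only such rounds with probability at least $\binom mK^{-1}\ge2^{-m}$. Hence

$$\mathbb P[\Omega]\ \ge\ \kappa_m:=200^{-2m}\,4^{-m^2}. \tag{1}$$

This bound does not depend on the dimension or on the rest of the state-space.

**Definition 2** (*Faithful cell*) A cell that has been assigned a sign $\sigma$ is *faithful* if both agents play $\sigma$ in every round that takes place in it.

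On $\Omega$, both seeds are faithful.

## 3 The problem of placement

We first describe a network of sites, and then realize it in Euclidean space.

### 3.1 The network

Let $H\ge512$ be an integer, and put

$$B=H^{10},\qquad A=B^2,\qquad M=A^7 .$$

Consider the rooted tree in which each vertex of even depth has $M$ children and each vertex of odd depth has one child. We write $|x|$ for the depth of a vertex $x$ and $x^-$ for its parent. There are $M^{\lceil j/2\rceil}$ vertices of depth $j$.

Let $n$ be a positive even integer or $\infty$. The network has three kinds of *sites*:

- the two *seeds* $s_\pm$;
- the *relays* $(\sigma,x,i)$, with sign $\sigma=\pm$, vertex $x$ of depth at most $n$, and *lane* $0\le i\le\min\{H^2,n-|x|\}$;
- the *probes* $(x,k)$, with $1\le k\le M$, where $|x|=n$ if $n$ is finite, and $|x|$ is any even number if $n=\infty$.

The vertex $x$ is the *anchor* of the site. The seeds are anchored at the root. The *level* $|v|$ of a site $v$ is the depth of its anchor.

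The *parent* of a relay $v=(\sigma,x,i)$ is

$$\operatorname{par}(v)=(\sigma,x^-,\max\{i-1,0\}),$$

or $s_\sigma$ if $x$ is the root. Its *backup* is $\operatorname{bk}(v)=(\sigma,x,i+H)$, provided that this relay exists. Each site sends at most two *links*, with the following strengths.

| Sending site | Target | Strength |
|---|---|---|
| Relay of even level | its parent | 5 |
| Relay of even level | its backup | 4 |
| Relay of odd level | its parent | 3 |
| Relay of odd level | its backup | 2 |
| Probe $(x,k)$ | each of $(+,x,0)$ and $(-,x,0)$ | 1 |

We write $s(u,v)$ for the strength of the link between $u$ and $v$, in either direction. We put $s(u,v)=0$ if there is no link.

### 3.2 Realization in Euclidean space

The next result says that stronger links can be made shorter, in a dimension that does not depend on $n$.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. If $p\ge C_0\log H$, the sites can be assigned disjoint closed balls $\mathcal C_v$, all contained in a bounded subset of $\mathbb R^p$, such that:*

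1. *every cell $\mathcal C_v$ is isolated;*
2. *if $u,u'\ne v$ and $s(v,u)>s(v,u')$, each point of $\mathcal C_v$ is strictly closer to all points of $\mathcal C_u$ than to any point of $\mathcal C_{u'}$;*
3. *there is an isometry that exchanges $\mathcal C_{(+,x,i)}$ with $\mathcal C_{(-,x,i)}$ for all $x,i$, and fixes the center of every probe cell.*

*Proof* See Appendix B.

These properties persist when probe cells are shrunk about their centers. From now on we identify each site with its cell.

The alternation of strengths has a simple purpose. Distances must shrink with the level, so some relays are closer to their children than to their parent. This happens only at odd levels, where a relay has at most two children. At even levels, the numerous children are farther away than both the parent and the backup.

## 4 The problem of transmission

We now assign masses to the cells. Let $\omega_0,\omega_1,\dots$ be positive numbers with $\omega_{j-1}\ge A^2\omega_j$, and put

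$$w(s_\pm)=\frac1{100},\qquad w(\sigma,x,i)=A^i\omega_{|x|},\qquad w(x,k)=\frac{\omega_{|x|}}A. \tag{2}$$

We require the masses to sum to 1. The measure $\mu$ spreads the mass $w(v)$ uniformly over $\mathcal C_v$. Whenever the sites involved are relays,

$$w(\operatorname{par}(v))\ge B^2w(v),\qquad w(\operatorname{bk}(v))=B^{2H}w(v). \tag{3}$$

We condition on $\Omega$ and let the subsequent rounds occur at the times of a Poisson process of rate 1. The visits to different cells then form independent Poisson processes of rates $w(v)$.

Define $k_j=\min\{H,\lfloor (n-j-1)/H\rfloor\}$ for $j<n$, and $k_n=0$ if $n$ is finite.

**Theorem 2** *Let $m\le H$. Fix a sign $\sigma$ and a vertex $x$ of even depth at most $n$. There are events $E_0,\dots,E_{|x|}$ such that:*

1. *if none of them occurs, the relay $(\sigma,x,0)$ is faithful;*
2. *$\mathbb P[E_j\mid\Omega]\le 2H^{-2}4^{-k_j}$;*
3. *$E_j$ is determined by the visit times of relays with levels in $[j-H^2-1,\ j+2]$.*

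*Proof* See Appendix B.

To understand the statement, trace the action played at a relay backward in time. By (3), the parent has usually received $m$ visits before the relay receives its first, and the relay simply copies the parent. Occasionally the order is wrong. The much heavier backup then shields the relay from the opposite convention, but the trace may move up by $H$ lanes. Every subsequent parent step brings it down by one lane.

Away from the last levels, a failure therefore requires either one extremely untimely cell or about $H$ ordering errors in close succession. This allows $n$ to be exponential in $H$.

## 5 Lower bounds for approximate biased adaptive play

### 5.1 The time to coordinate

A probe lies symmetrically between two relays of opposite signs. If both are faithful and already well visited, the first visit to the probe sees a random mixture of the two conventions. The agents then disagree with probability close to $3/8$ or more. Because the tree branches faster than the masses decrease, the probes can carry almost all the mass.

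**Theorem 3** *There are absolute constants $c>0$ and $p_0$ with the following property. For every $p\ge p_0$ there are a compact set $\mathcal X\subset\mathbb R^p$, which is a finite union of cylinders and contains two seeds, and an integer*

$$T\ \ge\ 2^{2^{2^{cp}}}$$

*such that, if the states are uniform on $\mathcal X$ and $4K\le m\le 2^{cp}$, then*

$$\mathbb P\left[R(T)\ge T/3\mid\Omega\right]\ \ge\ 1-2^{-cp}.$$

*In particular, $\mathbb P[R(T)\ge T/3]\ge\kappa_m/2$.*

*Proof* See Appendix B.

Each exponential has its own source. Theorem 1 allows $H$ to be exponential in $p$. Theorem 2 allows $n$ to be exponential in $H$. The number of probes, and with it the horizon, is exponential in $n$.

### 5.2 The rate of coordination

Theorem 3 concerns one finite horizon, so it leaves room for a good asymptotic rate with a very large constant. The infinite network excludes this as well.

**Theorem 4** *There are absolute constants $c>0$ and $p_0$ with the following property. For every $p\ge p_0$ there is an absolutely continuous probability measure $\mu$ on a closed ball of $\mathbb R^p$ such that, if $4K\le m\le2^{cp}$, then for all sufficiently large $T$,*

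$$\mathbb E[R(T)]\ \ge\ T^{\,1-\delta},\qquad \delta=2^{-2^{cp}} .$$

*Proof* See Appendix B.

Thus the hypotheses of [11, Theorem 5] cannot yield a bound $\mathbb E[R(T)]=O(T^{1-1/p})$ in all dimensions, or even $O(T^{1-2^{-p}})$. This remains so if the implied constant may depend on the whole environment.

## 6 An illustrative example

In infinite dimension, the branching and the mass ratios can increase with the depth. Backups are then unnecessary, and the construction becomes explicit.

Fix $m$, and put $L_k=1600\,m\,2^k$. Take a rooted tree with $N_k$ vertices of depth $k$, where $N_1=2$ and $N_{k+1}=N_kL_k^6$. All vertices of the same depth have the same number of children.

Let $e_*$ and the vectors $e_x$, one for each vertex, be orthonormal, and let $\rho=0.9$. If $x$ has depth $k$ and $x_1,\dots,x_k=x$ are the non-root vertices on the path to it, put

$$h(x)=\sum_{l=1}^k\rho^le_{x_l},\qquad v_{\sigma,x}=h(x)+\frac{\sigma\rho^k}2e_*,\qquad u_{\sigma,x}=v_{\sigma,x}-\frac{\rho^k}3e_x .$$

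The points $u_{\sigma,x}$ are defined only for $k\ge1$. For an infinite ray $\xi$ from the root, define $h(\xi)$ by the corresponding infinite series. The set $\mathcal X$ of all points $u_{\sigma,x}$, $v_{\sigma,x}$ and $h(\xi)$ is compact, since the tree is locally finite and $\rho^k\to0$.

The seeds are the two points $\pm e_*/2$. For $x$ of depth $k\ge1$, give $u_{\sigma,x}$ the mass $1/(N_kL_k)$ and $v_{\sigma,x}$ the mass $1/(N_kL_k^3)$. These masses add up to at most $4/L_0<0.01$. The remaining mass, at least $0.97$, is given to $h(\xi)$ for a uniformly random ray $\xi$.

**Theorem 5** *For this state distribution and every $K\le m/4$,*

$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)\mid\Omega]}T\ \ge\ \frac13 .$$

*In particular, the probability that round $t$ is miscoordinated does not tend to zero.*

*Proof* See Appendix B.

Here the points $h(\xi)$ act as probes at every depth, so the same mass is miscoordinated again and again.

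## 7 Discussion

### 7.1 General similarity criteria

With independent states, almost sure coordination at almost every state implies, by dominated convergence, that the probability of miscoordination tends to zero. Theorem 5 therefore shows that completeness, separability and a Borel state distribution do not suffice for ABAP to coordinate. This limits the extension suggested in [11, Sect. 7.4]. It applies to kernels in particular, since the distance in Sect. 6 is induced by the continuous positive semidefinite kernel $\langle x,y\rangle$.

### 7.2 Nearest-neighbor coloring

If $m=K=1$ and the opening is imposed, the dynamics is the coloring process of [1, 6, 12]. The proof of Theorem 2 does not use $m\ge4K$, so it applies to that process too. With $n=2^H$, it shows that both colors reach all but an expected fraction $8/H$ of the $M^{n/2}$ terminal vertices of the tree.

### 7.3 Scope of the bounds

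Our bounds concern the worst case, and the constant $c$ obtained from the proof is very small. The state-space in Theorem 3 is highly irregular, and we do not claim that the density in Theorem 4 is bounded. The results say nothing about uniform sampling from a cube.

The bounds are also specific to the use of nearest states. Agents who ignored the state would face a single repeated $2\times2$ game, whose time to coordinate does not involve $p$.

We do not prove a matching upper bound. We leave open whether, for fixed $m$ and independent states, a triply exponential horizon always suffices in this game.

## Appendix

## A Probabilistic tools

Unless stated otherwise, probabilities in the appendices are conditional on $\Omega$, and time is the Poisson time of Sect. 4.

**Marks and inserted rounds.** Each round carries independent *marks*: for each agent, a uniform $K$-subset of $\{1,\dots,m\}$ and a fair coin. The agent ranks the $m$ selected rounds by distance, with ties ordered by recency, and samples the ranks in its subset.

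We use the Mecke formula [10, Theorem 4.1] in the following form. The expected number of rounds with a given property is the integral, against $\mathrm dt\,\mu(\mathrm dy)$, of the probability that a round inserted at time $t$ and state $y$, with fresh marks, has that property. An inserted round does not affect earlier rounds.

**Punctuality.** Let $\tau_r(v)$ be the time of the $r$th visit to a cell $v$ of mass $w(v)$. Call $v$ *$L$-punctual* if

$$\tau_1(v)>\frac1{Lw(v)}\qquad\text{and}\qquad\tau_m(v)<\frac L{w(v)} .$$

The first condition fails with probability at most $1/L$. By Markov's inequality, the second fails with probability at most $m/L$. Hence

$$\mathbb P[v\text{ is not }L\text{-punctual}]\le 2m/L. \tag{4}$$

Moreover,

$$u,v\text{ both }L\text{-punctual and }w(u)\ge L^2w(v)\quad\Longrightarrow\quad\tau_m(u)<\tau_1(v). \tag{5}$$

**The Lovász local lemma** [2, Lemma 5.1.1]. Consider finitely many events $G_i$, each independent of the family of all other events outside a set $\Gamma(i)$ of neighbors. Suppose that numbers $y_i\in[0,1)$ satisfy $\mathbb P[G_i]\le y_i\prod_{l\in\Gamma(i)}(1-y_l)$. Then the probability that no $G_i$ occurs is at least $\prod_i(1-y_i)$.

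**Two samples from a fair mixture.** The following is an instance of Hoeffding's variance bound for $U$-statistics [9].

**Lemma 1** *Let $\varepsilon_1,\dots,\varepsilon_m$ be independent fair signs. Two agents independently sample $K\le m/4$ of them and take the majority, breaking ties with fair coins. The results differ with probability at least $\frac12(1-K/m)\ge\frac38$.*

*Proof* With $\operatorname{sgn}0=0$, expand

$$\operatorname{sgn}\sum_{r\in S}\varepsilon_r=\sum_{J\subset S}b_{|J|}\prod_{r\in J}\varepsilon_r,\qquad |S|=K.$$

Here $b_0=0$ and $\sum_{J\subset S}b_{|J|}^2\le1$. Given the two samples $S_1$ and $S_2$, the expected product of the results is $\sum_{J\subset S_1\cap S_2}b_{|J|}^2$. A nonempty $J\subset S_1$ lies in $S_2$ with probability at most $K/m$. The expected product is therefore at most $K/m$. □

## B Proofs

### B.1 Proof of Theorem 1

We first place the sites in Hilbert space, as a small perturbation of an ultrametric. We then reduce the dimension by reusing directions at distant places and scales. This reuse is the device behind Assouad's embedding [4]; see also [5] for ultrametrics.

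Put $\alpha=10^{-3}$ and $\lambda=1-\alpha/100$, so that $\lambda^{-2}\le1+\alpha/10$. For distinct sites $u,v$, let $\ell=\ell(u,v)$ be the depth of the last common ancestor of their anchors.

*Step 1: Hilbert space.* Call the sites and the tree vertices *objects*, a vertex being its own anchor. Take an orthonormal vector $e_o$ for each object $o$. Let $v$ be a site of level $j$, and let $x_1,\dots,x_j$ be the non-root vertices on the path to its anchor. Define $F_0(v)=U(v)+W(v)$, where

$$U(v)=\sqrt{1-\lambda^2}\sum_{k=1}^j\lambda^{k-1}e_{x_k}+\lambda^je_v,\qquad W(v)=\alpha\lambda^j\sum_{u:\,v\to u}s(v,u)\,e_u .$$

The last sum runs over the links sent by $v$. For $u\ne v$,

$$\begin{aligned}
\|U(u)-U(v)\|^2&=2\lambda^{2\ell},\\
\langle U(u)-U(v),\,W(u)-W(v)\rangle&=-\alpha\,s(u,v)\,\lambda^{|u|+|v|},\\
\|W(u)-W(v)\|&\le14\alpha\lambda^\ell .
\end{aligned}$$

For linked sites, $|u|+|v|$ equals $2\ell$ or $2\ell+1$. Therefore

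$$\left|\frac{\|F_0(u)-F_0(v)\|^2}{2\lambda^{2\ell}}-\bigl(1-\alpha s(u,v)\bigr)\right|\le5\alpha(1-\lambda)+98\alpha^2\le\frac\alpha{10}. \tag{6}$$

*Step 2: finite dimension.* Put $S=6/(\lambda(1-\lambda))$. Choose absolute constants $\eta>0$ and $q\in\mathbb N$ with $S^2(\eta+6\lambda^q)\le\alpha/10$.

Give each object a *label* that records:

- its level modulo $q+1$;
- the last $q$ child indices on the path to its anchor, or all of them if there are fewer;
- its kind, together with its lane or probe index.

The label does not record the sign. There are at most $Z=(q+1)(M+1)^q(M+H^2+3)$ labels.

If $d>4\eta^{-2}\log Z$, we can assign unit vectors of $\mathbb R^d$ to the labels so that distinct labels have inner product at most $\eta$ in absolute value. Indeed, normalized random sign vectors do so with positive probability, by Hoeffding's inequality. Since $M=H^{140}$, we may take $3d\le C_0\log H$.

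Let $g_o\in\mathbb R^d\oplus\mathbb R^d\oplus\mathbb R^d$ be the vector of the label of $o$, placed in the first, second or third summand according as $o$ has sign $+$, sign $-$ or no sign. Define $F(v)$ by replacing each $e_o$ with $g_o$ in $F_0(v)$. The points $F(v)$ form a bounded set. Exchanging the first two summands exchanges $F(+,x,i)$ with $F(-,x,i)$ and fixes $F(z)$ for every probe $z$.

Fix $u\ne v$ and write $F_0(u)-F_0(v)=\sum_o a_oe_o$. Let $y$ be the parent of the last common ancestor of the two anchors, or the root if $\ell=0$. Every object with $a_o\neq0$ is anchored at $y$ or at a descendant of $y$, so its level is at least $\ell-1$. The objects of level $k$ contribute at most $6\lambda^k$ to $\sum|a_o|$.

Split the sum into a head, formed by the levels below $\ell+q$, and a tail. Their coefficients have absolute sums at most $S\lambda^\ell$ and $S\lambda^{\ell+q}$, respectively.

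Two objects of the head with the same label have the same level and the same anchor, so they can differ only in sign. Hence $|\langle g_o,g_{o'}\rangle|\le\eta$ for distinct objects of the head. Replacing $e_o$ with $g_o$ thus changes the squared norm of the head by at most $\eta S^2\lambda^{2\ell}$. With either family of vectors, deleting the tail changes the squared norm by at most $3S^2\lambda^{2\ell+q}$. Consequently,

$$\left|\,\|F(u)-F(v)\|^2-\|F_0(u)-F_0(v)\|^2\right|\le\frac\alpha{10}\lambda^{2\ell}. \tag{7}$$

*Step 3: the cells.* Let $\mathcal C_v\subset\mathbb R^p$ be the ball of center $F(v)$ and radius $\alpha\lambda^{|v|}/100$. Property 3 is immediate. Moving from the centers of two cells to arbitrary points in them changes the distance by at most $\alpha\lambda^\ell/50$. By (6) and (7), for all $a\in\mathcal C_u$ and $b\in\mathcal C_v$,

$$\left|\frac{\|a-b\|^2}{2\lambda^{2\ell(u,v)}}-\bigl(1-\alpha s(u,v)\bigr)\right|\le\frac\alpha4. \tag{8}$$

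Since $\ell(u,v)\le|v|$, every other cell is at distance at least $\lambda^{|v|}$ from $\mathcal C_v$. This proves property 1.

For property 2, let $j=|v|$ and $s=s(v,u)\ge1$. Then $\ell(v,u)\ge j-1$ and $\ell(v,u')\le j$. By (8), squared distances from $\mathcal C_v$ to $\mathcal C_u$ are at most

$$2\lambda^{2j}\left(1-\alpha s+\frac\alpha4+\frac\alpha{10}\right),$$

while those to $\mathcal C_{u'}$ are at least $2\lambda^{2j}(1-\alpha s+3\alpha/4)$. □

### B.2 Proof of Theorem 2

For a relay $v$ of odd level, let $D(v)$ be the set of relays whose parent is $v$. It has at most two elements. For a relay of even level, let $D(v)=\emptyset$. Let $N(v)$ consist of $D(v)$, the backup of $v$ and the relay whose backup is $v$, whenever these exist. Then $|N(v)|\le4$.

Call $v$ *regular* if all relays in $\{v,\operatorname{par}(v)\}\cup D(v)$ are $B$-punctual, and *irregular* otherwise.

**Lemma 2** *Let $v$ be a relay.*

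1. *If $v$ is regular, rounds in $v$ consult only $v$ and $\operatorname{par}(v)$.*
2. *If $v$ has a backup, and both $v$ and $\operatorname{bk}(v)$ are $B^H$-punctual, rounds in $v$ consult only $v$, $\operatorname{par}(v)$ and $N(v)$.*

*Proof* By isolation, it suffices to consider the first $m$ visits to $v$.

In the first case, (3) and (5) show that each of these visits finds at least $m$ earlier rounds in $\operatorname{par}(v)$ and none in $D(v)$. If the parent is a seed, the opening supplies those $m$ rounds. Every site $u\notin\{v,\operatorname{par}(v)\}\cup D(v)$ has $s(v,u)<s(v,\operatorname{par}(v))$. By Theorem 1, such a site is not consulted.

In the second case, each of these visits finds at least $m$ earlier rounds in $\operatorname{bk}(v)$. Every site $u\notin\{v,\operatorname{par}(v)\}\cup N(v)$ has $s(v,u)<s(v,\operatorname{bk}(v))$, and is not consulted. □

Fix $\sigma$ and $x$. The *ladder* is the set of relays of sign $\sigma$ anchored at $x$ or at an ancestor of $x$. We denote its members by their level and lane, $(j,i)$. If $v$ is in the ladder, then so is $N(v)$, because a vertex of odd depth has only one child and $|x|$ is even.

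A *walk* is a sequence of distinct relays of the ladder in which each step is of one of two types:

- a *parent step* from $v$ to $\operatorname{par}(v)$;
- a *jump* from an irregular relay $v$ to a member of $N(v)$.

A jump raises the lane by at most $H$ and never lowers the level. The level increases only from an odd value to the next even value. Hence a walk that starts at level $j$ never exceeds level $j+1$.

Let $E_j$ be the event that at least one of the following holds:

- some relay of the ladder at level $j$ is not $B^H$-punctual;
- some walk starts at $(j,0)$, does not visit lane 0 again, makes exactly $k_j$ jumps and ends at an irregular relay.

*Proof of property 1.* Suppose that no $E_j$ occurs. Let $\mathcal R$ be the set of relays reachable by walks from $(|x|,0)$. We claim that every irregular member of $\mathcal R$ has a backup.

Suppose that $(j',i)\in\mathcal R$ is irregular and has none. Take a walk to it, and keep the part that starts at its last visit $(j,0)$ to lane 0. If this part makes $k$ jumps, then $i\le kH$ and $j'\le j+1$. The absence of a backup gives

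$$(k+1)H\ge i+H>\min\{H^2,n-j'\}\ge\min\{H^2,n-j-1\}.$$

Hence $k\ge k_j$. If $k>k_j$, stop the walk just before its jump number $k_j+1$, so that it again ends at an irregular relay. In either case $E_j$ occurs, which proves the claim.

By Lemma 2, rounds after the opening in $\mathcal R\cup\{s_\sigma\}$ consult only cells of this set. The rounds of the opening that lie in this set have play $(\sigma,\sigma)$. By induction on time, so do all later ones.

*Proof of property 2.* Consider a walk as in the definition of $E_j$, and write $k=k_j$. Its first step, if any, is a jump. Each parent step lowers the lane by one, so there are at most $kH$ parent steps.

The walk is specified by the target of each jump and by the number of parent steps that follow it. The number of candidate sequences is therefore at most

$$4^k\binom{kH+k}k\le(12H)^k .$$

A candidate requires $k+1$ distinct relays to be irregular, namely the origins of its jumps and its endpoint. Each irregular relay $v$ has a *witness* that is not $B$-punctual, among the at most four relays in $\{v,\operatorname{par}(v)\}\cup D(v)$.

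A relay can be a witness for at most four relays of the ladder: itself, its parent and at most two children. Any choice of witnesses thus contains at least $(k+1)/4$ distinct relays. By (4) and independence, the probability that a given candidate qualifies is at most

$$\left(4\,(2m/B)^{1/4}\right)^{k+1}\le H^{-2(k+1)},$$

where we used $m\le H$ and $H\ge512$. Adding the failures of $B^H$-punctuality gives

$$\mathbb P[E_j]\le H^{-2}(12/H)^{k_j}+(H^2+1)\,2H\,B^{-H}\le2H^{-2}4^{-k_j}.$$

*Proof of property 3.* A candidate has at most $H^2$ parent steps, so its levels lie in $[j-H^2,\,j+1]$. The regularity of a relay depends only on its own level and the two adjacent levels. □

### B.3 Proof of Theorem 3

We begin with a lemma that also serves for Theorem 4. Put $T_j=B/\omega_j$. Let $z=(x,k)$ be a probe of level $j$, and write $v_\pm=(\pm,x,0)$.

Almost surely, the visits to $v_+$ and $v_-$ up to time $T_j$ are finitely many and have distinct distances from the center of $z$. We can therefore shrink $\mathcal C_z$ so that, with probability at least $1-1/B$, their ranking by distance is the same from all points of $\mathcal C_z$. We do this for every probe. The radii do not depend on $m$ or $K$.

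Call a round in $z$ *critical* if the following conditions hold.

- (a) The cells $v_\pm$ have together received at least $m$ earlier visits. When these are ranked by distance from the center of $z$, and each is given the sign of its cell, the marks of the two agents produce different outcomes.
- (b) The ranking from the actual state is the same as the ranking from the center.
- (c) The probe $z$ has not been visited before.

Criticality depends only on the visits to $z$ and $v_\pm$, and on the state and marks of the round itself.

**Lemma 3** *Let $m\le H$. If $v_+$ and $v_-$ are faithful, every critical round in $z$ is miscoordinated. A round inserted at a uniform point of $z$ at a time $t\in[T_j/H,\,T_j]$ is critical with probability at least $0.37$.*

*Proof* The only sites linked to $z$ are $v_\pm$. By Theorem 1, a critical round selects exactly the $m$ highest-ranked visits to these two cells. This gives the first statement.

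The cells $v_\pm$ have equal masses, and an isometry that fixes the center of $z$ exchanges them. Hence, given that there are at least $m$ visits, the first $m$ ranked signs are independent and fair. There are fewer than $m$ visits with probability at most $m/(t\omega_j)\le H^{-8}$. By Lemma 1, condition (a) has probability at least $\frac38(1-H^{-8})$.

Condition (b) fails with probability at most $1/B$. Condition (c) fails with probability at most $T_j\omega_j/A=1/B$. The second statement follows. □

Choose $c>0$ so small that $H=\lceil2^{2cp}\rceil$ satisfies $C_0\log H\le p-1$ for all large $p$. We first work in $\mathbb R^{p-1}$. Take

$$n=2^H,\qquad \omega_j=A^{2(n-j)}\omega,$$

where $\omega$ makes the total mass equal to 1. Let $V=M^{n/2}$ be the number of vertices of depth $n$.

*Masses.* The probes have total mass $V\omega A^6\le1$. There are $VM^{-\lfloor r/2\rfloor}$ vertices of depth $n-r$. The relays anchored at one of them have lanes at most $r$, and hence total mass at most $4A^{3r}\omega$. The mass of all relays is thus at most

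$$4V\omega\sum_{r\ge0}A^{3r}M^{-\lfloor r/2\rfloor}=4V\omega\,\frac{1+A^3}{1-1/A}\le5A^{-3}.$$

So the probes have mass at least $0.97$. Also,

$$T_n=B/\omega\ge V\ge2^{2^H}.$$

*Critical rounds.* For a vertex $x$ of depth $n$, let $Y_x$ count the critical rounds during $[T_n/H,\,T_n]$ in the probes anchored at $x$. These variables are independent. By Lemma 3 and the Mecke formula,

$$\mathbb E\sum_xY_x\ge0.97\cdot0.37\,(1-1/H)\,T_n\ge0.358\,T_n .$$

Each $Y_x$ is at most the number of visits to those probes by time $T_n$. That number is Poisson with mean $M/B$, and $1\le M/B\le T_n/V$. Hence $\operatorname{Var}\sum_xY_x\le2T_n^2/V$. By Chebyshev's inequality, $\sum_xY_x\ge0.35\,T_n$ with probability $1-O(1/V)$.

*Faithfulness.* Call $x$ *spoiled* if one of the events of Theorem 2 occurs for $x$ and either sign. Each value $k<H$ is taken by $k_j$ for at most $H+1$ indices $j$. Therefore

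$$\mathbb P[x\text{ is spoiled}]\le4H^{-2}\left(\tfrac43(H+1)+(n+1)4^{-H}\right)\le\frac8H .$$

Being spoiled depends only on visits to relays, and so is independent of the visits to probes. By Markov's inequality, probes with spoiled anchors receive at most $0.01\,T_n$ visits by time $T_n$, except with probability $O(1/H)$.

By Lemma 3, at least $0.34\,T_n$ rounds are then miscoordinated by time $T_n$. Put $T=\lfloor1.01\,T_n\rfloor$. With probability $1-O(1/T_n)$, at most $T$ rounds have been played by that time, including the opening. Since $0.34/1.01>1/3$,

$$\mathbb P[R(T)\ge T/3\mid\Omega]\ge1-O(1/H). \tag{9}$$

*Uniform sampling.* Let $f$ be the density of $\mu$, which is constant on each of finitely many balls. For $\epsilon>0$, let

$$\mathcal X=\Bigl\{(y,h):\ y\in\bigcup_v\mathcal C_v,\ \ 0\le h\le\epsilon f(y)\Bigr\}\subset\mathbb R^p .$$

A uniform point of $\mathcal X$ can be written as $(Y,\epsilon f(Y)\zeta)$, where $Y\sim\mu$ and $\zeta$ is independent and uniform on $[0,1]$. Couple the two unconditioned processes by using the same variables $Y$, initial actions and marks.

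Almost surely there are no ties between distances among the first $T$ values of $Y$. As $\epsilon\to0$, the two processes therefore have the same rankings and plays in the first $T$ rounds, with probability tending to 1. For small $\epsilon$ the seed cylinders are isolated, so (1) still applies.

Thus (9) holds for uniform states on $\mathcal X$ once $\epsilon$ is small enough, simultaneously for the finitely many admissible pairs $(m,K)$. Its error term is at most $2^{-cp}$ for large $p$. □

### B.4 Proof of Theorem 4

Choose $H$ as in B.3 and work in $\mathbb R^p$. Take $n=\infty$ and

$$\omega_{2r}=\frac{\omega}{M^r(r+1)^2}\quad(r\ge0),\qquad \omega_{2r-1}=A^2\omega_{2r}\quad(r\ge1).$$

Then $\omega_{j-1}\ge A^2\omega_j$ for all $j\ge1$. The depths $2r-1$ and $2r$ each have $M^r$ vertices, so the masses are summable. Choose $\omega$ so that they sum to 1, and shrink the probes as in B.3. The measure $\mu$ is absolutely continuous and is carried by a closed ball.

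Fix an even level $j=2r$, a probe $z=(x,k)$ of that level and a time $t\in[T_j/H,\,T_j]$. Insert a round at a uniform point of $z$ at time $t$. Let $G$ be the event that this round is not critical. By Lemma 3, $\mathbb P[G]\le0.63$.

For $0\le i\le j$, let $G_i$ be the union, over both signs, of the events $E_i$ of Theorem 2 for $x$. Since $k_i=H$, we have $\mathbb P[G_i]\le\theta:=4^{-H}$.

By property 3 of Theorem 2, each of $G,G_0,\dots,G_j$ is independent of the family of all but at most $3H^2$ of the others. Apply the local lemma with the number $0.9$ for $G$ and $20\theta$ for each $G_i$. Its conditions hold because $(1-20\theta)^{3H^2}\ge0.9$. The probability that none of these events occurs is therefore at least

$$0.1\,(1-20\theta)^{j+1}\ge0.1\,e^{-40\theta(j+1)}\ge0.1\,T_j^{-40\theta},$$

where we used $T_j\ge BM^r\ge e^{j+1}$. In that case the inserted round is miscoordinated, by Theorem 2 and Lemma 3.

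The probes of level $j$ have total mass $\omega A^6/(r+1)^2$. By the Mecke formula, the expected number of miscoordinated rounds by time $T_j$ is at least

$$b\,\frac{T_j^{1-40\theta}}{(\log T_j)^2}, \tag{10}$$

where $b>0$ does not depend on $j$.

Given a large integer $T$, take the largest even $j$ with $T_j\le T/4$. Since $T_{j+2}\le4MT_j$, we have $T_j\ge T/(16M)$. Let $N$ be the number of rounds played by time $T_j$, including the opening. Then $N-2m$ is Poisson with mean at most $T/4$, so $\mathbb E\max\{N-T,0\}\le1$ for large $T$. Hence $\mathbb E[R(T)\mid\Omega]$ is at least (10) minus 1.

Finally, remove the conditioning by (1). Since $40\theta<2^{-H}$, the constant and logarithmic factors are absorbed for large $T$. This gives $\mathbb E[R(T)]\ge T^{1-2^{-H}}$, and $H\ge2^{cp}$ completes the proof. □

### B.5 Proof of Theorem 5

Say that a point of $\mathcal X$ lies *over* a vertex $y$ if it is indexed by $y$, by a descendant of $y$ or by a ray through $y$. Fix a vertex $x$ of depth $k\ge1$. We measure squared distances in units of $\rho^{2k}$.

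*Distances from $u_{\sigma,x}$.* The point $v_{\sigma,x}$ is at $1/9$, and $v_{\sigma,x^-}$ is at

$$\frac49+\frac{(1/\rho-1)^2}4<0.45 .$$

Points over a child of $x$ are at least at $\frac19+\frac49\rho^2>0.47$. The two points indexed by $x$ with the opposite sign are at least at 1. Every remaining point differs by $4/9$ in the coordinate $e_x$ and by at least $1/9$ in another coordinate. So the two nearest points are $v_{\sigma,x}$ and $v_{\sigma,x^-}$, in this order.

*Distances from $v_{\sigma,x}$.* The point $u_{\sigma,x}$ is at $1/9$. Every other point is at least at $\frac49\rho^2=0.36$.

*Distances from a ray.* Let $\xi$ pass through $x$ and its child $y$, and put $\Delta=\rho^2/(1-\rho^2)$. Both points $v_{\pm,x}$ are at $\Delta+1/4$ from $h(\xi)$. The points $u_{\pm,x}$ are at $\Delta+1/4+1/9$. Points over another child of $x$ are at least at $\Delta+0.36$, and points not over $x$ are at least at $\Delta+1$. Thus $v_{\pm,x}$ are the points nearest to $h(\xi)$ among those not over $y$.

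*Transmission.* Suppose that $u_{\sigma,x_l}$ and $v_{\sigma,x_l}$ are $L_l$-punctual for both signs and all $1\le l\le k$. By (4), this fails with probability at most

$$\sum_{l\ge1}\frac{8m}{L_l}=0.005 .$$

The first $m$ visits to $u_{\sigma,x_l}$ then fall in $(N_l,\,N_lL_l^2)$, and those to $v_{\sigma,x_l}$ fall in $(N_lL_l^2,\,N_lL_l^4)$. These intervals are disjoint and increase along the sequence

$$u_{\sigma,x_1},\ v_{\sigma,x_1},\ u_{\sigma,x_2},\ \dots,\ v_{\sigma,x}.$$

By the distances above, each point of the sequence consults only itself and its predecessor, the first predecessor being the seed. Hence $v_{+,x}$ and $v_{-,x}$ are faithful, and each has $m$ visits by time $N_kL_k^4$.

*Miscoordination.* Put $T=N_kL_k^5$, and insert a round at $h(\xi)$ at a time $t\in[T/L_k,\,T]$. By symmetry, the points over $y$ have mass at most $1/N_{k+1}$. So one of them has been visited before time $t$ with probability at most $1/L_k<0.001$.

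Outside the two exceptional events, the inserted round selects the $m$ most recent visits to $v_{\pm,x}$, and the plays there agree with the signs of these points. Given only that there are at least $m$ such visits, their signs are independent and fair. By Lemma 1, the inserted round is miscoordinated with probability at least

$$\tfrac38\cdot0.995-0.005-0.001\ge0.365 .$$

By the Mecke formula, the expected number of miscoordinated rounds by time $T$ is at least

$$0.97\cdot0.365\,(1-1/L_k)\,T\ge0.35\,T .$$

The number of rounds played by time $T$ exceeds $T$ by at most $2m+\sqrt T$ in expectation. Letting $k\to\infty$ proves the first statement. The second follows from (1). □
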